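# Statistical and Computational Limits of Root-n Inference in Single-Index Quantile Regression with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the coefficient of a binary treatment in a partially linear single-index quantile model with $d=n^\kappa$ relevant covariates, $\kappa<1$. The link has Hölder smoothness $r\ge2$ and the error density has smoothness $\gamma\ge1$. The density-weighted regression of the covariates on the index has smoothness $r'\in[0,r-1]$. We assume a nondegenerate sub-Gaussian design with overlap, and a starting value that is consistent at some polynomial rate. Up to arbitrarily small powers of $n$, the minimax rate is then $n^{-1/2}+(d/n)^{s/2}$ with $s=\min\{1+\gamma,\ r+\max(r',2\gamma/(2\gamma+1))\}$. If continuous learning with errors is hard, as follows from a standard worst-case lattice assumption, the best rate in polynomial time has the same form with $s=\min\{1+\gamma,\ r+r'\}$. In each case a root-$n$ asymptotically normal estimator exists when $\kappa<1-1/s$, and uniform root-$n$ consistency is impossible when $\kappa>1-1/s$. For $r=\gamma=2$ and $r'=0$, the critical dimension is $n^{9/14}$ for unrestricted estimators and $n^{1/2}$ for polynomial-time ones. The lower bounds hold with Gaussian covariates, an increasing link and a randomized treatment.

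**Keywords:** Diverging dimension, higher-order bias correction, learning with errors, minimax rate, semiparametric inference.

## 1. Introduction

A study that records many covariates is often aimed at one number, such as the effect of a treatment on the median or on a tail of the response. The practical question is how many controls can be modelled before root-$n$ inference on that number is lost.

Zhang, Lian and Yu (2020) studied such data with the partially linear single-index quantile model

$$
y=\eta_0(\mathbf z^{\mathrm T}\boldsymbol\beta_0)+\mathbf x^{\mathrm T}\boldsymbol\alpha_0+\varepsilon,\qquad P(\varepsilon\le0\mid\mathbf z,\mathbf x)=\tau. \tag{1}
$$

Their oracle estimator, which knows the relevant covariates, is asymptotically normal when there are at most about $n^{1/6}$ of them. They also gave an iterative algorithm that reproduces this limit from a good initial value. Two questions remain. How many relevant covariates does the model itself permit? Can a well-initialized, fast algorithm always reach that number?

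We answer both for the coefficient $\alpha_{01}$ of a binary treatment, under the conditions of Section 2.2. These include a sub-Gaussian design, overlap and a polynomially consistent starting value. Let $d=\lfloor n^\kappa\rfloor$ bound the number of relevant covariates, let $r,r',\gamma$ be the smoothness orders described in the abstract, and put

$$
h=\sqrt{d/n},\qquad R_n(s)=n^{-1/2}+h^s,\qquad \nu=\frac{2\gamma}{2\gamma+1},
$$

$$
s_{\rm all}=\min\{1+\gamma,\ r+\max(r',\nu)\},\qquad s_{\rm poly}=\min\{1+\gamma,\ r+r'\}. \tag{2}
$$

Up to arbitrarily small powers of $n$, the minimax rate is $R_n(s_{\rm all})$. Under a standard cryptographic assumption, the minimax rate among polynomial-time estimators is $R_n(s_{\rm poly})$. Under that assumption, the answer to the second question is therefore negative whenever $r'<\nu$ and $r+r'<1+\gamma$.

The gap comes from the interaction of the index with the quantile restriction. The index is located only to within $h$, so an oscillation of the link with frequency above $1/h$ and amplitude about $h^r$ looks like noise. Suppose the error density oscillates with amplitude $A$, in phase with the link in one treatment arm and in opposite phase in the other. Treating the oscillation as noise then separates the quantiles of the two arms by about $Ah^r$, which imitates a treatment effect. Smoothness allows $A\approx h^{r'}$. Exhaustive search over directions exposes the oscillation once $A\gg h^\nu$, but a polynomial-time method cannot find it. Randomizing the treatment does not help, although in mean regression it would make a difference of sample means root-$n$ consistent in every dimension.

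Several lines of work bear on these rates. For linear quantile regression, He et al. (2023) obtained normality when $d^{8/3}/n\to0$, and Belloni et al. (2019) used density-weighted orthogonal scores under sparsity. For smooth estimating equations, Lin et al. (2024) reached dimensions near $n^{2/3}$ with the jackknife. Rates of the form $R_n(s)$ are known for a given $s$-smooth functional of a $d$-dimensional parameter; see Koltchinskii and Li (2023), Chang and Kuchibhotla (2026) and their references. Bonhomme et al. (2026) construct moment functions that are orthogonal to any order. Lower bounds from aligned perturbations of two nuisance functions go back to Robins et al. (2009), and Hu and Simchi-Levi (2026) give a recent version for partially linear models. Sawaya et al. (2024) treat index error as measurement error. These works do not determine the rate in (1), and they place no restriction on computation.

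On the computational side, Damian et al. (2024) and Song et al. (2021) show that the index itself can be hard to estimate. The latter paper reduces continuous learning with errors to a cosine link, an idea that we borrow. In our setting the parameters are easy to estimate in norm, and the difficulty lies in removing the bias of one coordinate.

The proofs face three obstacles.

(i) Bias must be removed to high order from a nonsmooth score with the index inside a growing spline basis. Following Koltchinskii and Li (2023), we make Taylor terms multilinear in independent errors. We do so with the polarization formula (Ramshaw, 1989), so the unknown higher derivatives are never estimated.

(ii) The statistical optimum requires the two arms to be balanced with respect to a conditional density that cannot be estimated consistently. We learn balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021) with the multiplicative update of Cesa-Bianchi et al. (2007).

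(iii) The data reveal a constant fraction of the unknown part of the index, whereas a cryptographic reduction knows nothing about its secret. We place the secret in the posterior residual of the index.

Section 2 constructs the estimators, Section 3 gives the matching lower bounds, and Section 4 concludes. All proofs are in the supplementary materials that follow.

## 2. Estimation with a Diverging Number of Relevant Covariates

### 2.1 The Methodology

We observe $n$ independent copies of $(y,\mathbf w)$ from (1), where $\mathbf w=(\mathbf z,\mathbf x)$ has at most $d$ coordinates. The treatment is $t=x_1\in\{-1,1\}$, and $\bar{\mathbf w}$ denotes $\mathbf w$ without $t$. We identify the index by $\beta_{01}=1$. A subscript $-1$ deletes the first coordinate. Write

$$
u=\mathbf z^{\mathrm T}\boldsymbol\beta_0,\qquad \boldsymbol\xi=(\boldsymbol\beta_{-1},\boldsymbol\alpha),\qquad Q_0=\eta_0(u)+\mathbf x^{\mathrm T}\boldsymbol\alpha_0 .
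$$

The *error* of a pair $(\boldsymbol\xi,\eta)$ is $\|\boldsymbol\xi-\boldsymbol\xi_0\|+\|\eta-\eta_0\|_{L_2[-1,1]}$. We are given a starting value $(\boldsymbol\xi^0,\eta^0)$ with error at most $n^{-c_0}$.

Both $d$ and $n^{-c_0}$ are only upper bounds. In constructing estimators we may therefore raise $\kappa$ to at least $0.45$, and then lower $c_0$ to at most $(1-\kappa)/4$. This does not change the order of $R_n(s)$ for $s\ge2$. Fix a small $\iota\in(0,c_0/10]$ and an integer $K\ge\max(1/\iota,r)$. A *fresh block* consists of $\lfloor n/\log n\rfloor$ unused observations, and $\mathbb P$ denotes an average over such a block.

For a resolution $\rho\in[n^\iota h,n^{-c_0}]$, let $N=\lfloor n^{-\iota}/\rho\rfloor$. Let $\boldsymbol\Pi$ collect the B-splines of order $K+4$ with knots $\mathbb Z/N$ whose supports meet $(-1,1)$, each multiplied by $\sqrt N$. Let $T:\mathbb R\to[0,1]$ be a piecewise polynomial trimming function of class $C^{K+2}$. It vanishes outside $[-1,1]$, equals one on $[-1+\frac1{2N},1-\frac1{2N}]$, and satisfies $|T^{(j)}|\le CN^j$ for $j\le K+2$.

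For $\boldsymbol\vartheta=(\boldsymbol\xi,\boldsymbol\theta)$ and a weight function $v(\mathbf w)$, define

$$
Q_{\boldsymbol\vartheta}=\boldsymbol\Pi(\mathbf z^{\mathrm T}\boldsymbol\beta)^{\mathrm T}\boldsymbol\theta+\mathbf x^{\mathrm T}\boldsymbol\alpha,\qquad
\mathbf I_{\boldsymbol\vartheta}=v\,T(\mathbf z^{\mathrm T}\boldsymbol\beta)\nabla_{\boldsymbol\vartheta}Q_{\boldsymbol\vartheta},\qquad
\mathbf m_{\boldsymbol\vartheta}=(\tau-1\{y\le Q_{\boldsymbol\vartheta}\})\mathbf I_{\boldsymbol\vartheta}.
$$

Let $\boldsymbol\vartheta^0=(\boldsymbol\xi^0,\boldsymbol\theta^0)$, where $\boldsymbol\Pi^{\mathrm T}\boldsymbol\theta^0$ is the $L_2[-1,1]$ projection of $\eta^0$. On a fresh block compute

$$
\widehat{\mathbf J}=\mathbb P\Big[\tfrac12n^{\iota}\,1\{|y-Q_{\boldsymbol\vartheta^0}|\le n^{-\iota}\}\,\mathbf I_{\boldsymbol\vartheta^0}\nabla Q_{\boldsymbol\vartheta^0}^{\mathrm T}\Big].
$$

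Given inputs $\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_K$, let $\boldsymbol\vartheta_S$ be their average over a nonempty set $S\subseteq\{1,\dots,K\}$. The *polarized Newton update*, computed on another fresh block, is

$$
\boldsymbol\vartheta^+=\sum_Sc_S\big(\boldsymbol\vartheta_S+\widehat{\mathbf J}^{-1}\mathbb P\,\mathbf m_{\boldsymbol\vartheta_S}\big),\qquad c_S=\frac{(-1)^{K-|S|}|S|^K}{K!}. \tag{3}
$$

The estimator is obtained in three steps.

**Step 1.** Set $\rho=n^{-c_0}$ and $v\equiv1$. While $\rho>n^\iota h$, form $\boldsymbol\vartheta^0$ and $\widehat{\mathbf J}$, and apply (3) with all inputs equal to $\boldsymbol\vartheta^0$. Take the result as the new starting value, and replace $\rho$ by $\max(n^{-\iota/2}\rho,n^\iota h)$.

**Step 2.** With $\rho=n^\iota h$, form $\boldsymbol\vartheta^0$, choose the weight $v$, and compute $\widehat{\mathbf J}$.

**Step 3.** Put $\boldsymbol\vartheta^0$ at every leaf of a complete $K$-ary tree of depth $K+1$. Each internal node applies (3) to its children, using its own fresh block. The root uses all the remaining observations and returns $\widehat{\boldsymbol\vartheta}=(\widehat{\boldsymbol\xi},\widehat{\boldsymbol\theta})$.

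If some $\widehat{\mathbf J}$ is singular, we return the starting value. The number of blocks does not depend on $n$, so the root receives $n(1-o(1))$ observations. With $v\equiv1$ the procedure runs in polynomial time.

For a unit vector $\mathbf a$ of the dimension of $\boldsymbol\xi$, padded with zeros in the spline coordinates, the sandwich variance estimate on the root block is

$$
\widehat\varsigma_{\mathbf a}^{\,2}=\tau(1-\tau)\,\mathbb P\big(\mathbf a^{\mathrm T}\widehat{\mathbf J}^{-1}\mathbf I_{\boldsymbol\vartheta^0}\big)^2 .
$$

### 2.2 Conditions and Asymptotic Properties

The Hölder norm $C^s$ bounds the derivatives of order less than $s$ and the Hölder constant of the last of them. Thus $C^1$ means bounded and Lipschitz. Let $f(\cdot|\mathbf w)$ be the conditional density of $\varepsilon$, and put

$$
f=f(0|\mathbf w),\qquad \widetilde{\mathbf w}=(\eta_0'(u)\mathbf z_{-1},\mathbf x),\qquad E_{\mathcal M}[W]=E[fW|u]/E[f|u].
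$$

Fix $\tau,\kappa\in(0,1)$, $\gamma\ge1$, $r\ge2$, $r'\in[0,r-1]$, $c_0\in(0,(1-\kappa)/2)$ and a constant $M$. We use the following conditions.

**(C1)** For every unit $\mathbf a$, $\mathbf a^{\mathrm T}\mathbf w$ has sub-Gaussian norm at most $M$, and $\|\boldsymbol\xi_0\|\le M$. The density of $u$ lies in $[1/M,M]$ on $[-2,2]$. Moreover $1/M\le P(t=1|\bar{\mathbf w})\le1-1/M$.

**(C2)** For every $\mathbf w$, $f(\cdot|\mathbf w)$ has $C^\gamma$ norm at most $M$ on $[-1/M,1/M]$, and $f\ge1/M$.

**(C3)** $|\eta_0(0)|+\|\eta_0'\|_{C^{r-1}(\mathbb R)}\le M$.

**(C4)** For every unit $\mathbf a$, the function $E_{\mathcal M}[\mathbf a^{\mathrm T}\widetilde{\mathbf w}]$ of $u$ has $C^{r'}$ norm at most $M$ on $[-2,2]$. When $r'=0$ this condition is dropped.

**(C5)** $E[1\{|u|\le1\}(\mathbf a^{\mathrm T}\widetilde{\mathbf w}-g(u))^2]\ge\|\mathbf a\|^2/M$ for all $\mathbf a$ and $g$.

**(B)** The starting value is nonrandom, has error at most $n^{-c_0}$, and $\eta^0$ is a spline of fixed order with at most $n$ pieces.

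Let $\mathcal P_n$ be the class of all laws and starting values that satisfy these conditions. Estimators may use the fixed constants. A starting value computed from an independent sample is covered by conditioning.

The conditions parallel those of Zhang et al. (2020), who take $\gamma=1$ and $r'\ge1$. There are three main differences. We use sub-Gaussian projections in place of bounded coordinates, we trim to a fixed index window, and we impose (C4) on all unit combinations rather than on single coordinates. The bound $r'\le r-1$ is natural because $\widetilde{\mathbf w}$ contains $\eta_0'$. Beyond (C4), nothing is assumed about the smoothness of the error law or the treatment probability in the covariates. Condition (B) takes the place of their (B1), and $c_0$ may be arbitrarily small.

**Theorem 1.** *Let $v\equiv1$ and $\zeta>0$. For all sufficiently small $\iota$, uniformly over $\mathcal P_n$ and unit vectors $\mathbf a$,*

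$$
P\big(|\mathbf a^{\mathrm T}(\widehat{\boldsymbol\xi}-\boldsymbol\xi_0)|>n^\zeta R_n(s_{\rm poly})\big)\to0 .
$$

*If $\kappa<1-1/s_{\rm poly}$ and $\iota$ is small enough, then, with the same uniformity, $\widehat\varsigma_{\mathbf a}$ is bounded away from zero and infinity in probability and*

$$
\sqrt n\,\mathbf a^{\mathrm T}(\widehat{\boldsymbol\xi}-\boldsymbol\xi_0)/\widehat\varsigma_{\mathbf a}\xrightarrow{d}N(0,1).
$$

### 2.3 A Balanced Estimator

When $r'<\nu$, a different weight in Step 2 improves the estimate of $\alpha_{01}$. We balance the two arms against every function that could be the rescaled approximation error of the sieve.

Consider the functions of $\bar{\mathbf w}$ given by

$$
N^r\,T(\mathbf z^{\mathrm T}\boldsymbol\beta)\big\{\boldsymbol\Pi(\mathbf z^{\mathrm T}\boldsymbol\beta)^{\mathrm T}\boldsymbol\theta-\eta(\mathbf z^{\mathrm T}\boldsymbol\beta')+\mathbf x_{-1}^{\mathrm T}\boldsymbol\alpha'\big\}. \tag{4}
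$$

Let the vector parameters range over an $n^{-C}$-net of a ball of radius $C$, for a large constant $C$. Let $\eta$ range over an $hN^{-r}$-net of the class in (C3), in the supremum norm on $[-2,2]$, extended by zero. Truncate each function at $\pm h^{-3/5}$, set it to zero outside $\mathcal R=\{|\mathbf z^{\mathrm T}\boldsymbol\beta^0|\le1+1/N\}$, and include its negative. Call the resulting finite set $\mathcal G$.

Let $\widetilde Q$ be $Q_{\boldsymbol\vartheta^0}$ with the argument of $\boldsymbol\Pi$ truncated to $[-1,1]$. Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $b=h^{2/(2\gamma+1)}$, $\ell=h\sqrt b$ and $c_1=1/(4M^3)$.

Starting from $W_1(g)=1$ for all $g\in\mathcal G$, pass through a fresh block $i=1,\dots,n'$ and compute

$$
g_i=\frac{\sum_gW_i(g)\,g}{\sum_gW_i(g)},\qquad
v_i(\mathbf w)=\begin{cases}c_1,&t\,g_i(\bar{\mathbf w})>0,\\1,&\text{otherwise,}\end{cases}
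$$

$$
X_i(g)=\frac1b\,\mathcal K\Big(\frac{y_i-\widetilde Q(\mathbf w_i)}b\Big)t_i\,v_i(\mathbf w_i)\,g(\bar{\mathbf w}_i),\qquad W_{i+1}(g)=W_i(g)\{1+\ell X_i(g)\}.
$$

The *balanced estimator* uses $v=\sum_iv_i/n'$ if $r'<\nu$, and $v\equiv1$ otherwise. Its running time is $\exp\{O(d\log n)\}$.

**Theorem 2.** *For the balanced estimator and the coordinate $\alpha_{01}$, both conclusions of Theorem 1 hold with $s_{\rm all}$ in place of $s_{\rm poly}$.*

## 3. Statistical and Computational Lower Bounds

In this section $M$ is at least a constant that depends only on $(\tau,\gamma,r,r')$.

### 3.1 Unrestricted Estimators

**Theorem 3.** *For every $\zeta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\widehat\alpha_1}\ \sup_{\mathcal P_n}P\big(|\widehat\alpha_1-\alpha_{01}|>n^{-\zeta}R_n(s_{\rm all})\big)\ge\tfrac12 .
$$

*This remains true if $\mathbf z$ is Gaussian, $\eta_0$ is increasing, and $\mathbf x=t$ is a fair sign independent of $\mathbf z$.*

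### 3.2 Polynomial-Time Estimators

In the problem of continuous learning with errors one observes independent pairs $(\mathbf g_i,\phi_i)$ with $\mathbf g_i\sim N(0,I_k)$. The task is to distinguish two cases.

- In the *planted* case, $\phi_i=\Gamma\,\mathbf g_i^{\mathrm T}\mathbf s+N(0,k^{-2B})$ modulo $2\pi$. Here $\Gamma=\sqrt{8\pi k}$, and $\mathbf s$ is a uniformly random unit vector common to all pairs.
- In the *null* case, $\phi_i$ is uniform on $[0,2\pi)$ and independent of $\mathbf g_i$.

**(L)** For every fixed $B>0$, no randomized algorithm running in time polynomial in $k$ distinguishes the two cases with an advantage that stays bounded away from zero.

Bruna et al. (2021) proved that an algorithm violating (L) would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors. Gupte et al. (2022) relate the problem to ordinary learning with errors. As is usual in this literature, real numbers are handled to polynomially many bits and rounding is suppressed.

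**Theorem 4.** *Assume (L). For every $\zeta>0$ and every randomized estimator $\widehat\alpha_1$ that runs in time polynomial in $n$,*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}P\big(|\widehat\alpha_1-\alpha_{01}|>n^{-\zeta}R_n(s_{\rm poly})\big)\ge\tfrac12 .
$$

*This remains true on the subclass described in Theorem 3.*

Theorems 1–4 identify the critical value $\kappa=1-1/s$ for root-$n$ inference in both settings.

| Smoothness | Polynomial time, under (L) | All estimators |
|---|---|---|
| $\gamma=1$ | $1/2$ | $1/2$ |
| $r=2,\ r'=0,\ \gamma=2$ | $1/2$ | $9/14$ |
| $r=2,\ r'=1,\ \gamma=2$ | $2/3$ | $2/3$ |
| $r'=0$, limit as $\gamma\to\infty$ | $1-1/r$ | $1-1/(r+1)$ |

**Remark 1.** A condition such as (C4) is usually regarded as a technical device for proving normality. By (2), its role is purely computational when $r'\le\nu$. In that range it has no effect on the minimax exponent, yet it can determine the polynomial-time exponent.

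**Remark 2.** The gap does not come from finding the relevant covariates or the basin of the truth. Both are supplied to the estimator, and in the hard instances the starting value already has error $O(h)$.

## 4. Conclusion

Under (C1)–(C5) and (B), we have found the exponent of the minimax rate for a treatment coefficient in model (1). Under (L), we have also found the exponent attainable in polynomial time. For very smooth errors and without (C4), unlimited computation is worth almost one additional derivative of the link.

The results concern exponents, so the boundary case $\kappa=1-1/s$ is not settled. The estimators use the smoothness orders and a large, though fixed, number of sample splits, and they are meant to establish attainability. We do not construct the starting value or select variables. The lower bounds carry over to ultra-high dimensional models with unknown active sets, provided no minimal signal condition is imposed.

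## Supplementary Materials

Constants $c,C$ depend only on the fixed quantities, including $\iota$ and $K$. The symbol $L$ stands for a factor $C(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$, uniformly over $\mathcal P_n$ and the unit vectors involved. We write $\|\cdot\|_2$ for the $L_2(P)$ norm and take $n$ large.

In A.1–A.3 every integrand is bounded by a fixed power of $n(1+\|\mathbf w\|)$. Restricting an expectation to an event that holds w.o.p. therefore changes it by less than any power of $n$, and we omit such terms.

### A.1 The Population Equation

Fix a resolution $\rho$, a starting value with error at most $\rho$, and a weight $v$ with values in $[c_1,1]$. These are determined by earlier blocks, on which we condition. The choices in Section 2.1 give

$$
N\rho\le n^{-\iota},\qquad N^{-3/2}\le\rho,\qquad N^{-2}\le n^{-\iota}\rho,\qquad N\le h^{-1}\le h^{-3/2}\le d. \tag{5}
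$$

We use the following standard properties of splines (Schumaker, 1981).

- $\int_{-1}^1(\boldsymbol\Pi^{\mathrm T}\boldsymbol\theta)^2\asymp\|\boldsymbol\theta\|^2$. The same holds with the weight $T$, because $T=1$ on at least half of every cell.
- A function bounded in $C^s[-2,2]$, $0<s\le r$, is within $CN^{-s}$ of a spline on $[-1,1]$.
- For $\eta_0$, the approximant $\boldsymbol\Pi^{\mathrm T}\boldsymbol\theta^*$ can be chosen so that its derivative is also within $CN^{1-r}$ of $\eta_0'$. By Markov's polynomial inequality, its $k$th derivative is then at most $CN^{k-1}$ on $[-1,1]$, for $k\ge1$.

Let $\boldsymbol\vartheta^*=(\boldsymbol\xi_0,\boldsymbol\theta^*)$. Let $\mathcal B$ be the closed ball of radius $C\rho$ about $\boldsymbol\vartheta^*$, with $C$ large enough that $\boldsymbol\vartheta^0\in\mathcal B$.

Put $H(e)=\tau-P(\varepsilon\le e|\mathbf w)$, and let $H_0$ be its Taylor polynomial of degree $\lceil\gamma\rceil$ at zero. By (C2), $H_0$ has bounded coefficients, $H_0(0)=0$ and $H_0'(0)=-f$. Also $|H(e)-H_0(e)|\le C|e|^{1+\gamma}$ for $|e|\le1/M$. With $\Delta_{\boldsymbol\vartheta}=Q_{\boldsymbol\vartheta}-Q_0$, define

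$$
\Psi(\boldsymbol\vartheta)=E\mathbf m_{\boldsymbol\vartheta}=E[H(\Delta_{\boldsymbol\vartheta})\mathbf I_{\boldsymbol\vartheta}],\qquad
\Psi_0(\boldsymbol\vartheta)=E[H_0(\Delta_{\boldsymbol\vartheta})\mathbf I_{\boldsymbol\vartheta}],\qquad
\mathbf J(\boldsymbol\vartheta)=E[f\,\mathbf I_{\boldsymbol\vartheta}\nabla Q_{\boldsymbol\vartheta}^{\mathrm T}],
$$

and let $\mathbf J=\mathbf J(\boldsymbol\vartheta^*)$. Derivatives $D^j$ are measured in the multilinear operator norm.

**Lemma 1.** *For $\boldsymbol\vartheta\in\mathcal B$ and every unit vector $\mathbf a$:*

*(a) $\|D^j\Psi_0(\boldsymbol\vartheta)\|\le LN^{j-1}$ for $1\le j\le K+1$.*

*(b) $\|\Psi(\boldsymbol\vartheta)-\Psi_0(\boldsymbol\vartheta)\|\le L\rho\,(\rho+\sqrt N\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty)^\gamma$.*

*(c) $\|\mathbf a^{\mathrm T}\mathbf I_{\boldsymbol\vartheta}\|_2\le C$, $\ \|\mathbf a^{\mathrm T}(\mathbf I_{\boldsymbol\vartheta}-\mathbf I_{\boldsymbol\vartheta^*})\|_2\le Ln^{-\iota}$, and $|\mathbf a^{\mathrm T}\mathbf I_{\boldsymbol\vartheta}|\le L\sqrt N$ w.o.p.*

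*(d) The eigenvalues of $\mathbf J$ lie in $[c,C]$, $\ \|D\Psi_0(\boldsymbol\vartheta)+\mathbf J\|\le Ln^{-\iota}$, and $\|\widehat{\mathbf J}-\mathbf J\|\le Ln^{-\iota}$ w.o.p.*

*Proof.* Let $U_{\boldsymbol\theta}=\sqrt N\max|\theta_j|$, where the maximum is over the B-splines whose support is within $2/N$ of $u$, and is zero if there are none. The density bound in (C1) gives $\|U_{\boldsymbol\theta}\|_2\le C\|\boldsymbol\theta\|$. Also $|\boldsymbol\Pi^{(k)}(u')^{\mathrm T}\boldsymbol\theta|\le CN^kU_{\boldsymbol\theta}$ when $|u'-u|\le2/N$.

Fix unit vectors $\mathbf a_0,\dots,\mathbf a_j$. Put $V=1+U_{(\boldsymbol\theta-\boldsymbol\theta^*)/\rho}+\sum_iU_{\mathbf a_i}$, using the spline part of each $\mathbf a_i$. Then $\|V\|_2\le C$ and $V\le C\sqrt N$.

W.o.p., each of the finitely many linear forms in $\mathbf w$ that occur is at most $\log n$ times the norm of its coefficient vector. In particular $|\mathbf z^{\mathrm T}\boldsymbol\beta-u|\le1/N$. Recall that $Q_{\boldsymbol\vartheta}$ is linear in $\boldsymbol\theta$ and that $N\rho\le1$. On this event, when $|\mathbf z^{\mathrm T}\boldsymbol\beta|\le1$, we therefore have

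$$
|D^kQ_{\boldsymbol\vartheta}[\mathbf a_{i_1},\dots,\mathbf a_{i_k}]|\le LN^{k-1}V,\qquad
|\Delta_{\boldsymbol\vartheta}|\le L\big(\|\boldsymbol\xi-\boldsymbol\xi_0\|+N^{-r}+U_{\boldsymbol\theta-\boldsymbol\theta^*}\big)\le L\rho V. \tag{6}
$$

In particular $|\Delta_{\boldsymbol\vartheta}|\le Ln^{-\iota}$. The $k$th derivative of $T(\mathbf z^{\mathrm T}\boldsymbol\beta)$ in these directions is at most $LN^k$, and it vanishes when $|\mathbf z^{\mathrm T}\boldsymbol\beta|>1$.

(a) By the product and chain rules, $\mathbf a_0^{\mathrm T}D^j\Psi_0[\mathbf a_1,\dots,\mathbf a_j]$ is a sum of boundedly many terms

$$
E\Big[v\,H_0^{(l)}(\Delta_{\boldsymbol\vartheta})\,D^{k}T\prod_{i=0}^lD^{k_i}Q_{\boldsymbol\vartheta}\Big],\qquad k_i\ge1,\quad k+\sum_ik_i=j+1 .
$$

For $l\ge1$, such a term is at most $LN^{j-l}EV^{l+1}\le LN^{j-l+(l-1)/2}\le LN^{j-1}$. For $l=0$, it is at most $LN^j\rho\,EV^2\le LN^{j-1}$.

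(b) In any direction, the difference is at most $L\,E[(\rho+U_{\boldsymbol\theta-\boldsymbol\theta^*})^{1+\gamma}V]$. Bound the power $\gamma$ by its supremum and apply the Cauchy–Schwarz inequality to the rest.

(c) The last bound is in (6). The second follows by integrating $\|\mathbf a^{\mathrm T}D\mathbf I_{\boldsymbol\vartheta}[\mathbf a_1]\|_2\le LN$ along a segment of length $C\rho$. On $|u|\le1$, the vector $\nabla Q_{\boldsymbol\vartheta^*}$ differs from $(\widetilde{\mathbf w},\boldsymbol\Pi(u))$ by $O(N^{1-r})\mathbf z_{-1}$. This gives the first bound at $\boldsymbol\vartheta^*$, and hence on $\mathcal B$.

(d) The same comparison bounds $\mathbf J$ from above. For the lower bound, write $q=E[T(u)(\mathbf a^{\mathrm T}\widetilde{\mathbf w}+\boldsymbol\Pi(u)^{\mathrm T}\boldsymbol\theta)^2]$ for arbitrary $(\mathbf a,\boldsymbol\theta)$. The set where $T(u)\ne1\{|u|\le1\}$ has probability $O(1/N)$, so (C5) and (C1) give

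$$
q\ge E[T(u)\operatorname{Var}(\mathbf a^{\mathrm T}\widetilde{\mathbf w}|u)]\ge(1/M-CN^{-1/2})\|\mathbf a\|^2 .
$$

Also $q\ge c\|\boldsymbol\theta\|^2-C\|\mathbf a\|^2$. Together these give $q\ge c(\|\mathbf a\|^2+\|\boldsymbol\theta\|^2)$, which bounds $\mathbf J$ from below.

For $j=1$ in the expansion of (a), the terms with $l=0$ are $O(LN\rho)$, and $H_0'(\Delta_{\boldsymbol\vartheta})=-f+O(Ln^{-\iota})$. Hence $\|D\Psi_0(\boldsymbol\vartheta)+\mathbf J(\boldsymbol\vartheta)\|\le Ln^{-\iota}$. By (6), $\|D\mathbf J(\boldsymbol\vartheta)\|\le LN$, so $\|\mathbf J(\boldsymbol\vartheta)-\mathbf J\|\le Ln^{-\iota}$.

Finally, $f(\cdot|\mathbf w)$ is Lipschitz near zero, so $\|E\widehat{\mathbf J}-\mathbf J(\boldsymbol\vartheta^0)\|\le Ln^{-\iota}$. The summands of $\widehat{\mathbf J}$ are positive semidefinite, with norm at most $Ln^\iota Nd$ w.o.p. After truncation, the matrix Bernstein inequality (Tropp, 2012) gives $\|\widehat{\mathbf J}-E\widehat{\mathbf J}\|\le L(n^\iota Nh^2)^{1/2}\le L\sqrt h\le Ln^{-\iota}$ w.o.p. ∎

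**Lemma 2.** *The function $\Psi_0$ has a zero $\boldsymbol\vartheta^\dagger\in\mathcal B$ with $\|\boldsymbol\vartheta^\dagger-\boldsymbol\vartheta^*\|\le CN^{-r}$. If $v\equiv1$, then $\|\boldsymbol\xi^\dagger-\boldsymbol\xi_0\|\le LN^{-r-r'}$.*

*Proof.* We have $\|\Psi_0(\boldsymbol\vartheta^*)\|\le CN^{-r}=o(\rho)$. By Lemma 1(d), the map $\boldsymbol\vartheta\mapsto\boldsymbol\vartheta+\mathbf J^{-1}\Psi_0(\boldsymbol\vartheta)$ sends $\mathcal B$ into itself and has Lipschitz constant $o(1)$. Its fixed point satisfies

$$
\|\boldsymbol\vartheta^\dagger-\boldsymbol\vartheta\|\le C\|\Psi_0(\boldsymbol\vartheta)\|\qquad\text{for all }\boldsymbol\vartheta\in\mathcal B. \tag{7}
$$

This proves the first claim, and the second when $r'=0$.

Now let $r'>0$ and $v\equiv1$. Let $\check{\boldsymbol\theta}$ minimize $E[fT(u)\{\boldsymbol\Pi(u)^{\mathrm T}\boldsymbol\theta-\eta_0(u)\}^2]$. Then $\|\check{\boldsymbol\theta}-\boldsymbol\theta^*\|\le CN^{-r}$. On $[-1,1]$, the residual $\check\Delta=\boldsymbol\Pi^{\mathrm T}\check{\boldsymbol\theta}-\eta_0$ therefore satisfies

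$$
\|\check\Delta\|_2\le CN^{-r},\qquad\|\check\Delta\|_\infty\le CN^{1/2-r},\qquad\|\check\Delta'\|_2\le CN^{1-r}.
$$

At $\check{\boldsymbol\vartheta}=(\boldsymbol\xi_0,\check{\boldsymbol\theta})$ we have $\Psi_0=-E[fT\check\Delta\,\nabla Q_{\check{\boldsymbol\vartheta}}]+O(N^{1/2-2r})$ in norm. The spline block of the leading term vanishes by the normal equations. Up to sign, the other block in a unit direction $\mathbf a$ equals

$$
E\big[fT\check\Delta\,E_{\mathcal M}(\mathbf a^{\mathrm T}\widetilde{\mathbf w})\big]+O(L\|\check\Delta\|_2\|\check\Delta'\|_2).
$$

The normal equations allow us to subtract a spline approximant from $E_{\mathcal M}(\mathbf a^{\mathrm T}\widetilde{\mathbf w})$. By (C4), the display is then at most $CN^{-r-r'}+LN^{1-2r}\le LN^{-r-r'}$. Apply (7) at $\check{\boldsymbol\vartheta}$. ∎

### A.2 Proof of Theorem 1

Condition also on a value of $\widehat{\mathbf J}$ that satisfies Lemma 1(d). Call a random vector $\boldsymbol\vartheta$ *$\sigma$-accurate* if $\boldsymbol\vartheta\in\mathcal B$ w.o.p. and, for each fixed unit $\mathbf a$, $|\mathbf a^{\mathrm T}(\boldsymbol\vartheta-\boldsymbol\vartheta^\dagger)|\le\sigma$ w.o.p.

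**Lemma 3.** *Let the inputs of (3) be independent and $\sigma$-accurate, with $\sigma\le C\rho$. Put $\mathbf E_n=\widehat{\mathbf J}^{-1}\sum_Sc_S\{\mathbb P\mathbf m_{\boldsymbol\vartheta_S}-\Psi(\boldsymbol\vartheta_S)\}$. For each unit $\mathbf a$, w.o.p.,*

$$
\|\boldsymbol\vartheta^+-\boldsymbol\vartheta^\dagger\|\le Ln^{-\iota}\rho,\qquad|\mathbf a^{\mathrm T}\mathbf E_n|\le Ln^{-1/2},
$$

$$
|\mathbf a^{\mathrm T}(\boldsymbol\vartheta^+-\boldsymbol\vartheta^\dagger-\mathbf E_n)|\le L(n^{-\iota}\sigma+\rho^{1+\gamma}+n^{-1}).
$$

*Proof.* Let $\mathbf e_i=\boldsymbol\vartheta_i-\boldsymbol\vartheta^\dagger$ and $\mathbf e_S=\boldsymbol\vartheta_S-\boldsymbol\vartheta^\dagger$. For a symmetric $j$-linear map $F$ with $0\le j\le K$,

$$
|S|^KF[\mathbf e_S,\dots,\mathbf e_S]=\sum_{i_1,\dots,i_K\in S}F[\mathbf e_{i_1},\dots,\mathbf e_{i_j}].
$$

Summing over $S$ with signs $(-1)^{K-|S|}$ removes every tuple that is not a permutation of $1,\dots,K$. Hence

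$$
\sum_Sc_SF[\mathbf e_S,\dots,\mathbf e_S]=\binom Kj^{-1}\sum_{i_1<\dots<i_j}F[\mathbf e_{i_1},\dots,\mathbf e_{i_j}]. \tag{8}
$$

In particular $\sum_Sc_S=1$. Expand $\Psi_0$ about $\boldsymbol\vartheta^\dagger$ to order $K$ and apply (8). Then $\boldsymbol\vartheta^+-\boldsymbol\vartheta^\dagger-\mathbf E_n$ is a bounded linear combination of terms of three kinds.

The first kind consists of $(I+\widehat{\mathbf J}^{-1}D\Psi_0(\boldsymbol\vartheta^\dagger))\mathbf e_{i_1}$ and $\widehat{\mathbf J}^{-1}D^j\Psi_0(\boldsymbol\vartheta^\dagger)[\mathbf e_{i_1},\dots,\mathbf e_{i_j}]$, with $j\ge2$ and distinct indices. Each has the form $\mathbf F\mathbf e_{i_1}$, where the matrix $\mathbf F$ is independent of $\mathbf e_{i_1}$. By Lemma 1(a), Lemma 1(d) and (5), $\|\mathbf F\|\le Ln^{-\iota}$ w.o.p. Such a term has norm at most $Ln^{-\iota}\rho$. Conditioning on $\mathbf F$ shows that its inner product with $\mathbf a$ is at most $Ln^{-\iota}\sigma$ w.o.p.

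The second kind consists of Taylor remainders. Their norm is at most $LN^K\rho^{K+1}\le L\rho/n$.

The third kind is $\widehat{\mathbf J}^{-1}(\Psi-\Psi_0)(\boldsymbol\vartheta_S)$. A union bound over coordinates, Lemma 2 and (5) give $\sqrt N\|\boldsymbol\theta_S-\boldsymbol\theta^*\|_\infty\le\sqrt N\sigma+C\rho$ w.o.p. Since $\sqrt N\sigma\le1$ and $\gamma\ge1$, Lemma 1(b) bounds this term in norm by

$$
L(\rho^{1+\gamma}+\rho\sqrt N\sigma)\le L(\rho^{1+\gamma}+n^{-\iota}\sigma).
$$

It remains to bound $\mathbf E_n$. Conditionally on the inputs, Bernstein's inequality and Lemma 1(c) give $|\mathbf a^{\mathrm T}\mathbf E_n|\le Ln^{-1/2}$ w.o.p. There are $O(d)$ coordinates, so $\|\mathbf E_n\|\le Lh\le Ln^{-\iota}\rho$. ∎

By Lemmas 2 and 3 and (5), a round of Step 1 produces, w.o.p., a starting value with error at most $Ln^{-\iota}\rho+CN^{-r}\le n^{-\iota/2}\rho$. Step 1 therefore ends after at most $\lceil1/\iota\rceil$ rounds, with error at most $\rho=n^\iota h$.

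In Step 3 the leaves are $C\rho$-accurate. The children of a node use disjoint blocks, so they are conditionally independent. By Lemma 3, each level replaces $\sigma$ by $L(n^{-\iota}\sigma+n^{-1/2}+\rho^{1+\gamma})$. Since $K\iota\ge1$, the children of the root are $L(n^{-1/2}+\rho^{1+\gamma})$-accurate. Thus, for any admissible weight $v$, w.o.p.

$$
\mathbf a^{\mathrm T}(\widehat{\boldsymbol\xi}-\boldsymbol\xi_0)=\mathbf a^{\mathrm T}\mathbf E_n+\mathbf a^{\mathrm T}(\boldsymbol\xi^\dagger-\boldsymbol\xi_0)+O\big(L\{n^{-1/2-\iota}+(n^\iota h)^{1+\gamma}\}\big). \tag{9}
$$

For $v\equiv1$, Lemma 2 bounds the middle term by $L(n^{2\iota}h)^{r+r'}$. This proves the rate.

If $\kappa<1-1/s_{\rm poly}$ and $\iota$ is small, everything in (9) after the first term is $o(n^{-1/2})$. Put $\psi=(\tau-1\{\varepsilon\le0\})\,\mathbf a^{\mathrm T}\mathbf J^{-1}\mathbf I_{\boldsymbol\vartheta^*}$, which has mean zero. By (6) and Lemma 1(c)–(d), $\|\mathbf a^{\mathrm T}\widehat{\mathbf J}^{-1}\mathbf m_{\boldsymbol\vartheta}-\psi\|_2=o(1)$ uniformly on $\mathcal B$. Since $\sum_Sc_S=1$, Chebyshev's inequality gives

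$$
\mathbf a^{\mathrm T}\mathbf E_n=\mathbb P\psi+o_p(n^{-1/2}).
$$

We have $E\psi^2\le C$. We also have $E\psi^2\ge c$, by the Cauchy–Schwarz inequality applied to

$$
1=E[f\,(\mathbf a^{\mathrm T}\mathbf J^{-1}\mathbf I_{\boldsymbol\vartheta^*})(\mathbf a^{\mathrm T}\nabla Q_{\boldsymbol\vartheta^*})].
$$

Moreover $E|\psi|^3\le L\sqrt N=o(\sqrt n)$, so the Berry–Esseen theorem gives uniform normality.

Finally, $\mathbf a^{\mathrm T}\widehat{\mathbf J}^{-1}\mathbf I_{\boldsymbol\vartheta^0}$ is within $o(1)$ of $\mathbf a^{\mathrm T}\mathbf J^{-1}\mathbf I_{\boldsymbol\vartheta^*}$ in $L_2$, and its fourth moment is at most $LN=o(n)$. Hence $\widehat\varsigma_{\mathbf a}^{\,2}-E\psi^2\to0$ in probability. ∎

### A.3 Proof of Theorem 2

If $r'\ge\nu$, this is Theorem 1. Otherwise, expansion (9) and the normality argument still apply, conditionally on $v$. It suffices to show that, with probability tending to one,

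$$
|\alpha_1^\dagger-\alpha_{01}|\le LN^{-r-\nu}. \tag{10}
$$

**Lemma 4.** *With probability at least $1-3/n$, every $g\in\mathcal G$ satisfies $|E[f\,v\,t\,g]|\le LN^{-\nu}(1+\|g\|_2^2)$.*

*Proof.* The net for $\eta$ has log-cardinality at most $C(hN^{-r})^{-1/r}\le Ch^{-3/2}\le Cd$. Hence $\log|\mathcal G|\le Cd\log n$. Note that

$$
b^\gamma=h^2/\ell=\ell/b=h^\nu .
$$

Since $\nu\ge2/3$, we have $|\ell X_i(g)|\le Ch^{\nu-3/5}\le1/2$.

Let $\widetilde f=E[b^{-1}\mathcal K\{(y-\widetilde Q)/b\}|\mathbf w]$. As in (6), there is an event that depends only on $\bar{\mathbf w}$ and holds w.o.p., on which

$$
|\widetilde Q-Q_0|\,1_{\mathcal R}\le L(N^{-1}+U_{\boldsymbol\theta^0-\boldsymbol\theta^*}).
$$

The right side is $o(1)$ uniformly and has $L_2$ norm at most $L/N$. On the intersection of this event with $\mathcal R$, condition (C2) gives

$$
|\widetilde f-f|\le C(b^\gamma+|\widetilde Q-Q_0|),\qquad 1/(2M)\le\widetilde f\le2M. \tag{11}
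$$

Consider $E[\widetilde f\,v_i\,t\,g_i|\bar{\mathbf w}]$ there. The arm with $tg_i>0$ contributes at most $2Mc_1|g_i|$. By overlap, the other arm contributes at most $-|g_i|/(2M^2)$. The sum is nonpositive by the choice of $c_1$.

Write $E_i$ for expectation given the observations before the $i$th. Allowing for the exceptional event, we have shown that $E_iX_i(g_i)\le n^{-2}$. Since $\sum_gW_{i+1}(g)=\{1+\ell X_i(g_i)\}\sum_gW_i(g)$, it follows that $E\sum_gW_{n'+1}(g)\le2|\mathcal G|$.

Next, $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Therefore

$$
Z(g)=W_{n'+1}(g)^{-1}\exp\Big\{\sum_i\big(\ell E_iX_i(g)-2\ell^2E_iX_i(g)^2\big)\Big\}
$$

has mean at most one. By Markov's inequality, with probability at least $1-3/n$, both $W_{n'+1}(g)$ and $Z(g)$ are at most $n|\mathcal G|$ for all $g$.

Multiply these two bounds and take logarithms. We have $\sum_iE_iX_i(g)=n'E[\widetilde fvtg]$ and $E_iX_i(g)^2\le C(1+\|g\|_2^2)/b$. Hence

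$$
E[\widetilde fvtg]\le\frac{2\log(n|\mathcal G|)}{\ell n'}+\frac{C\ell}b(1+\|g\|_2^2)\le Lh^\nu(1+\|g\|_2^2).
$$

The set $\mathcal G$ is symmetric, so the bound holds in absolute value. By (11), replacing $\widetilde f$ with $f$ costs at most $L(h^\nu+N^{-1})\|g\|_2$. Both $h^\nu$ and $N^{-1}$ are at most $N^{-\nu}$. ∎

Put $T^\dagger=T(\mathbf z^{\mathrm T}\boldsymbol\beta^\dagger)$ and

$$
g^\dagger=N^rT^\dagger\{\Delta_{\boldsymbol\vartheta^\dagger}-(\alpha_1^\dagger-\alpha_{01})t\}.
$$

This function has the form (4). By (6) and Lemma 2, $\|g^\dagger\|_2\le L$ and $|g^\dagger|\le L\sqrt N=o(h^{-3/5})$ w.o.p. Also w.o.p., $T^\dagger\ne0$ implies both $\mathcal R$ and $|u|\le3/2$.

Rounding the vector parameters to their net changes $g^\dagger$ by $O(h)$ w.o.p., and so does rounding $\eta_0$. Hence some $g\in\mathcal G$ has $\|g-g^\dagger\|_2\le Ch$. Lemma 4 holds for all members of $\mathcal G$ at once, so the dependence of $g^\dagger$ on $v$ is harmless. We obtain $|E[fvtg^\dagger]|\le LN^{-\nu}$.

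The $\alpha_1$ coordinate of $\Psi_0(\boldsymbol\vartheta^\dagger)=0$ reads $E[H_0(\Delta_{\boldsymbol\vartheta^\dagger})vT^\dagger t]=0$. By (6) and Lemma 2, $E[T^\dagger\Delta_{\boldsymbol\vartheta^\dagger}^2]\le LN^{-2r}$. Therefore

$$
(\alpha_1^\dagger-\alpha_{01})\,E[fvT^\dagger]=-N^{-r}E[fvtg^\dagger]+O(LN^{-2r}).
$$

Since $E[fvT^\dagger]\ge c$, this proves (10). ∎

### A.4 Proof of Theorem 3

From here on, $\kappa$ and $c_0$ have their original values. Fix a small $\iota<\min\{\kappa,(1-\kappa)/10\}$, and put $\omega=n^\iota/h$ and $c_\tau=\Phi^{-1}(\tau)$, where $\Phi$ is the standard normal distribution function.

**The base experiment.** For $\boldsymbol\delta\in\mathbb R^{d-2}$ let $\boldsymbol\beta_0=(1,\boldsymbol\delta)$. Define $P_{\boldsymbol\delta}$ by

$$
y\sim N(0,1),\qquad\mathbf z|y\sim N(y\boldsymbol\beta_0,I),\qquad\mathbf x=t\ \text{an independent fair sign}.
$$

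Then $\mathbf z\sim N(0,I+\boldsymbol\beta_0\boldsymbol\beta_0^{\mathrm T})$ and $y|\mathbf z\sim N(\lambda u,\lambda)$, with $\lambda=1/(2+\|\boldsymbol\delta\|^2)$. This is model (1) with a linear link and $\alpha_{01}=0$.

Give $\boldsymbol\delta$ the prior $N(0,I/n)$. Call $\boldsymbol\delta$ *typical* if $h/2\le\|\boldsymbol\delta\|\le2h$; this has probability $1-o(1)$. Let $\mathbf y=(y_1,\dots,y_n)$, and let $\mathbf Z$ have rows $\mathbf z_{i,-1}^{\mathrm T}$. The posterior is

$$
\boldsymbol\delta\mid\text{data}\sim N(\sigma_y^2\,\mathbf Z^{\mathrm T}\mathbf y,\ \sigma_y^2I),\qquad\sigma_y^2=1/(n+\|\mathbf y\|^2). \tag{12}
$$

**Membership in $\mathcal P_n$.** Every law used below has this distribution of $(\mathbf z,t)$, with $\|\boldsymbol\delta\|\le2h$. Its link is $\lambda u$ plus a constant plus a bounded multiple of $\omega^{-r}\cos(\omega u)$. Its density $f=f_t(u)$ depends only on $(t,u)$.

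Thus (C1) and (C3) hold, and $\eta_0'\ge1/4$. Condition (C5) holds because $t$ is independent of $\mathbf z$ and $\operatorname{Var}(\mathbf a^{\mathrm T}\mathbf z_{-1}|u)\ge(1-\|\boldsymbol\delta\|^2)\|\mathbf a\|^2$. Since $E[\mathbf z|u]$ is linear in $u$ and $r'\le r-1$, condition (C4) holds for the $\mathbf z$ block.

We take $\boldsymbol\xi^0=0$ and $\eta^0(u)=u/2+c_\tau/\sqrt2$, omitting the constant in A.5. In every case this starting value has error $O(h)=o(n^{-c_0})$. It remains to check (C2), and (C4) for $E_{\mathcal M}[t]=(f_1-f_{-1})/(f_1+f_{-1})$.

**Perturbations.** Let $e=(y-\lambda u)/\sqrt\lambda-c_\tau$. For typical $\boldsymbol\delta$, keep the law of $(\mathbf z,t)$ and change the conditional distribution function of $e$ to $\Phi(c_\tau+e)+\Lambda(e,t,u)$. Here $\Lambda$ is smooth and vanishes for $|e|\ge b$, for a width $b$ chosen below. The new law has density $1+G_{\boldsymbol\delta}$ with respect to $P_{\boldsymbol\delta}$, where $G_{\boldsymbol\delta}=\partial_e\Lambda/\Phi'(c_\tau+e)$. For atypical $\boldsymbol\delta$ put $G_{\boldsymbol\delta}=0$.

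**Lemma 5.** *Suppose that the following hold.*

*(i) $|G_{\boldsymbol\delta}|\le\bar G=o(1)$, $\ n^\iota h\le b\le1$, and $n\bar G^2b=o(d)$.*

*(ii) As a function of $s=\mathbf z_{-1}^{\mathrm T}\boldsymbol\delta$, with $(y,z_1,t,\boldsymbol\delta)$ fixed, $G_{\boldsymbol\delta}=g(s,\omega's)$ for some $\omega'\ge\omega/2$. Here $g$ is $2\pi$-periodic with mean zero in its second argument, and $|\partial_1^jg|\le C_jb^{-j}$ for all $j\ge0$.*

*Then the prior mixtures of the $n$-sample base laws and perturbed laws are at total variation distance $o(1)$.*

*Proof.* Let $p$ be a normal density with any mean and with standard deviation at least $h/6$. Let $g_j$ be the $j$th mean-zero periodic antiderivative of $g$ in its second argument. Integrating by parts $j$ times gives, for $j$ large,

$$
\Big|\int g(s,\omega's)p(s)\,ds\Big|=\omega'^{-j}\Big|\int\{\partial_1^j(g_jp)\}(s,\omega's)\,ds\Big|\le C_j(\omega h)^{-j}\le n^{-2}. \tag{13}
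$$

Put $e^\circ=\sqrt2(y-z_1/2)-c_\tau$, a normal variable of unit variance. Let $\widetilde G_{\boldsymbol\delta}=G_{\boldsymbol\delta}1\{|e^\circ|\le2b\}$. For typical $\boldsymbol\delta$, $|e-e^\circ|\le b$ w.o.p. under $P_{\boldsymbol\delta}$. Hence $\|G_{\boldsymbol\delta}-\widetilde G_{\boldsymbol\delta}\|_{L_1(P_{\boldsymbol\delta})}\le n^{-2}$.

The likelihood ratio $\mathcal L$ of the two mixtures is the mean of $\prod_i(1+G_{\boldsymbol\delta,i})$ under the posterior (12). Define $\widetilde{\mathcal L}$ in the same way from $\widetilde G$. Under the base mixture, $E|\mathcal L-\widetilde{\mathcal L}|\le(1+n^{-2})^n-1\to0$. So it suffices to prove that $E\widetilde{\mathcal L}^2\le1+o(1)$.

Let $\boldsymbol\delta,\boldsymbol\delta'$ be conditionally independent draws from (12). Then

$$
E\widetilde{\mathcal L}^2=E\prod_i(1+\widetilde G_{\boldsymbol\delta,i})(1+\widetilde G_{\boldsymbol\delta',i}).
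$$

Given $\boldsymbol\delta,\boldsymbol\delta'$ and all $(y_i,z_{i1},t_i)$, the density of $\mathbf Z$ is proportional to

$$
\exp\Big\{-\tfrac12\|\mathbf Z-\mathbf y\boldsymbol\delta^{\mathrm T}\|_F^2-\tfrac1{2\sigma_y^2}\|\boldsymbol\delta'-\sigma_y^2\mathbf Z^{\mathrm T}\mathbf y\|^2\Big\}.
$$

Its columns are thus independent and normal, with precision matrix $I+\sigma_y^2\mathbf y\mathbf y^{\mathrm T}\preceq2I$. We may therefore write $\mathbf Z=\mathbf Z_1+\mathbf Z_2$, where $\mathbf Z_2$ has independent $N(0,1/2)$ entries and is independent of $\mathbf Z_1$. Condition on $\mathbf Z_1$ as well. The rows are now independent, so the expectation factorizes over $i$.

By (13), each of $\widetilde G_{\boldsymbol\delta,i}$ and $\widetilde G_{\boldsymbol\delta',i}$ has conditional mean at most $n^{-2}$. Every factor is therefore at most $1+2n^{-2}+\bar G^21\{|e_i^\circ|\le2b\}$.

Let $\mathcal A$ be the event that the component of $\boldsymbol\delta'$ orthogonal to $\boldsymbol\delta$ has norm at least $h/4$. On $\mathcal A$, the conditional standard deviation of $\mathbf z_{i,-1}^{\mathrm T}\boldsymbol\delta'$ given $\mathbf z_{i,-1}^{\mathrm T}\boldsymbol\delta$ is at least $h/6$. Then (13) also applies to the cross term, and every factor is at most $1+3n^{-2}$.

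By (12) and Anderson's inequality,

$$
P(\mathcal A^c)\le P(\|\mathbf y\|^2>2n)+P(\chi^2_{d-3}<3d/16)\le2\exp(-cd).
$$

Applying the Cauchy–Schwarz inequality on $\mathcal A^c$, we obtain

$$
E\widetilde{\mathcal L}^2\le(1+3n^{-2})^n+C\exp(-cd/2+Cn\bar G^2b)=1+o(1).\qquad∎
$$

We apply the lemma twice. Let $\Upsilon$ be a smooth function that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\Phi_\tau(e)=\Phi(c_\tau+e)-\tau$.

**The error density.** Take $b=1$ and

$$
\Lambda=t\,\omega^{-1-\gamma}\Upsilon(e)\cos(\omega e).
$$

The perturbed density is bounded in $C^\gamma$, so (C2) holds, and $E_{\mathcal M}[t]$ is constant. Lemma 5 applies with $\omega'=\sqrt\lambda\,\omega$ and $\bar G=C\omega^{-\gamma}$, because $n\omega^{-2}=dn^{-2\iota}$.

In arm $t$, the $\tau$-quantile $\mu_t$ of $e$ solves $\Phi_\tau(\mu_t)=-t\omega^{-1-\gamma}\cos(\omega\mu_t)$. Hence $\mu_t\sim-t\omega^{-1-\gamma}/\Phi'(c_\tau)$, and

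$$
|\alpha_{01}|=\sqrt\lambda\,|\mu_1-\mu_{-1}|/2\asymp\omega^{-1-\gamma}.
$$

**The link.** Take $b=\omega^{-2/(2\gamma+1)}$ and $A=\omega^{-\max(r',\nu)}$. Then

$$
A\le b^\gamma,\qquad\omega^{-r}\le b^{1+\gamma},\qquad\omega^{-r}=o(A),\qquad b\ge\omega^{-2/3}\ge n^\iota h .
$$

Let $\mu_t\in[-\omega^{-r},\omega^{-r}]$ solve

$$
\int_0^{2\pi}(1+At\cos\varphi)\,\Phi_\tau(\omega^{-r}\cos\varphi+\mu_t)\,d\varphi=0 .
$$

Linearizing $\Phi_\tau$ gives $\mu_t=-tA\omega^{-r}/2+O(\omega^{-2r})$. With $\varphi=\omega u$ and $\mu=\omega^{-r}\cos\varphi+\mu_t$, put

$$
\Lambda=\Upsilon(e/b)\big\{At\cos\varphi\;\Phi_\tau(e)-(1+At\cos\varphi)\Phi_\tau(\mu)\big\}.
$$

This has mean zero in $\varphi$, and $|\partial_e^j\Lambda|\le C_jb^{1+\gamma-j}$ for all $j$. Hence (C2) holds. Lemma 5 applies with $\omega'=\omega$ and $\bar G=Cb^\gamma$, because $nb^{2\gamma+1}=n\omega^{-2}=o(d)$.

For $|e|\le b/2$, the perturbed distribution function equals

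$$
\tau+(1+At\cos\varphi)\{\Phi_\tau(e)-\Phi_\tau(\mu)\}.
$$

Its $\tau$-quantile is exactly $\mu$. So (1) holds, with

$$
|\alpha_{01}|=\sqrt\lambda\,|\mu_1-\mu_{-1}|/2\asymp\omega^{-r-\max(r',\nu)}.
$$

Finally, $f_t=\lambda^{-1/2}(1+At\cos\varphi)\Phi'(c_\tau+\mu)$. Thus $E_{\mathcal M}[t]$ is a periodic function of $\varphi$ whose derivatives in $\varphi$ are all $O(A)$. Its $C^{r'}$ norm in $u$ is $O(1+A\omega^{r'})=O(1)$, which gives (C4).

**Conclusion.** One of these two constructions gives mixtures at distance $o(1)$ whose values of $\alpha_{01}$ are separated by $c\,\omega^{-s_{\rm all}}=c\,n^{-\iota s_{\rm all}}h^{s_{\rm all}}$. Both are supported on $\mathcal P_n$ up to prior probability $o(1)$, and they share a starting value. Any estimator misses by a third of the separation, with probability at least $1/2-o(1)$, under one of them. Take $\iota<\zeta/s_{\rm all}$.

For the term $n^{-1/2}$, compare $P_{\mathbf 0}$ with the law obtained by adding $n^{-1/2-\zeta/2}t$ to $y$. The Kullback–Leibler divergence between the two samples tends to zero, and the same argument applies. ∎

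### A.5 Proof of Theorem 4

Theorem 3 covers the terms $n^{-1/2}$ and $h^{1+\gamma}$, so only $h^{r+r'}$ remains. Keep $\omega$, the prior and the law of $(\mathbf z,t)$ from A.4. Put $A=\omega^{-r'}/2$ and $\varsigma(t,\varphi)=2/(1+At\cos\varphi)\in[4/3,4]$. Consider

$$
y\mid\mathbf z,t,\varphi\ \sim\ N\big(\lambda u+\omega^{-r}\cos\varphi-c_\tau\varsigma(t,\varphi),\ \varsigma(t,\varphi)^2\big). \tag{14}
$$

**Two families of laws.** In the first family, $\varphi=\omega u$. The conditional $\tau$-quantile is $\lambda u+\omega^{-r}\cos(\omega u)$, so $\alpha_{01}=0$. The errors are normal with bounded scale, and $E_{\mathcal M}[t]=A\cos(\omega u)$. Hence (C2) and (C4) hold.

In the second family, $\varphi$ is an unobserved uniform phase, drawn independently for each observation. The law of $y-\lambda u$ is then a normal mixture that depends only on $t$, so (C2) and (C4) hold again. Its $\tau$-quantile $\mu_t\in[-\omega^{-r},\omega^{-r}]$ solves

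$$
\int_0^{2\pi}\Phi_\tau\big\{\tfrac12(\mu_t-\omega^{-r}\cos\varphi)(1+At\cos\varphi)\big\}\,d\varphi=0 .
$$

This gives $\mu_t=tA\omega^{-r}/2+O(\omega^{-2r})$, and so $\alpha_{01}=\{1/4+o(1)\}\omega^{-r-r'}$.

For typical $\boldsymbol\delta$, both families belong to $\mathcal P_n$ with the same starting value. We now turn planted instances of the problem in Section 3.2 into the first mixture, and null instances into the second.

**The reduction.** Given the dimension $k$, let $n=\lceil k^{1/\iota}\rceil$ and $B=1/\iota$, and take $n$ pairs $(\mathbf g_i,\phi_i)$. In the null case, let $\mathbf s$ be an independent uniform unit vector, used only in the analysis. Note that $k=o(d)$ and $\Gamma/\omega=o(h)$.

1. Draw $\mathbf y^\circ\sim N(0,I_n)$, a decoy $\boldsymbol\delta^\circ\sim N(0,I_{d-2}/n)$, and fair signs $t_i$. Let $\sigma_y^2=1/(n+\|\mathbf y^\circ\|^2)$.

2. Draw independently $R_0\sim N(0,\sigma_y^2)$, $R^2\sim\sigma_y^2\chi^2_{d-3}$, and a uniformly random orthonormal $(k+1)$-frame $(\mathbf U,\mathbf u_0)$ orthogonal to $\boldsymbol\delta^\circ$. Abort if $R<\Gamma/\omega$. This has probability $o(1)$, and it affects the laws below by $o(1)$ in total variation.

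3. Draw $z_{i1}\sim N(y_i^\circ,1)$ and independent standard normal vectors $\mathbf g_i'\in\mathbb R^{d-2}$. Set
$$
\mathbf z_{i,-1}=y_i^\circ\boldsymbol\delta^\circ+\mathbf U\mathbf g_i+(I-\mathbf U\mathbf U^{\mathrm T})\mathbf g_i' .
$$

4. Compute
$$
\boldsymbol\delta_1=\sigma_y^2\mathbf Z^{\mathrm T}\mathbf y^\circ+R_0\frac{\boldsymbol\delta^\circ}{\|\boldsymbol\delta^\circ\|}+\sqrt{R^2-\Gamma^2/\omega^2}\;\mathbf u_0,\qquad
\varphi_i=\omega(z_{i1}+\mathbf z_{i,-1}^{\mathrm T}\boldsymbol\delta_1)+\phi_i .
$$

5. Put $\bar\lambda=1/\{2+(d-2)/n\}$ and $\varsigma_i=\varsigma(t_i,\varphi_i)$. Output $(y_i,\mathbf z_i,t_i)$, $i\le n$, where the last term below is fresh independent noise:
$$
y_i=y_i^\circ+\omega^{-r}\cos\varphi_i-c_\tau\varsigma_i+N(0,\varsigma_i^2-\bar\lambda).
$$

These steps take polynomial time and do not use $\mathbf s$.

**The law of the output.** Define $\boldsymbol\delta=\boldsymbol\delta_1+(\Gamma/\omega)\mathbf U\mathbf s$.

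Given $\mathbf s$ and the draws in steps 1 and 2, the vectors $\mathbf U\mathbf g_i+(I-\mathbf U\mathbf U^{\mathrm T})\mathbf g_i'$ are independent standard normal. They are therefore independent of those variables. In particular, $(y_i^\circ,\mathbf z_i,t_i)_{i\le n}$ is a sample from the base experiment with parameter $\boldsymbol\delta^\circ$.

The vector $\sqrt{R^2-\Gamma^2/\omega^2}\,\mathbf u_0+(\Gamma/\omega)\mathbf U\mathbf s$ is uniform on the sphere of radius $R$ orthogonal to $\boldsymbol\delta^\circ$. Hence, given this sample and $\boldsymbol\delta^\circ$, the vector $\boldsymbol\delta-\sigma_y^2\mathbf Z^{\mathrm T}\mathbf y^\circ$ is $N(0,\sigma_y^2I)$.

By (12), $\boldsymbol\delta$ is thus a draw from the posterior, so it has the same joint law with the sample as $\boldsymbol\delta^\circ$ does. That is, $\boldsymbol\delta$ has the prior law, and given $\boldsymbol\delta$ the triples $(y_i^\circ,\mathbf z_i,t_i)$ are independent with law $P_{\boldsymbol\delta}$.

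Let $u_i=z_{i1}+\mathbf z_{i,-1}^{\mathrm T}\boldsymbol\delta$. Since $\mathbf U^{\mathrm T}\mathbf z_{i,-1}=\mathbf g_i$,

$$
\varphi_i=\omega u_i+(\phi_i-\Gamma\,\mathbf g_i^{\mathrm T}\mathbf s).
$$

Modulo $2\pi$, the terms in parentheses are independent of each other, of $\boldsymbol\delta$ and of the base sample. They are $N(0,k^{-2B})$ in the planted case and uniform in the null case.

Now condition on $\boldsymbol\delta$ and on all $(\mathbf z_i,t_i,\varphi_i)$. The $y_i^\circ$ are independent $N(\lambda u_i,\lambda)$. So the $y_i$ follow (14), except that their variances are changed by $\lambda-\bar\lambda$. Removing this change and the planted phase noise costs an expected Kullback–Leibler divergence of at most

$$
Cn\{E(\lambda-\bar\lambda)^2+k^{-2B}\}\le C(d/n+1/n)\to0 .
$$

The output is therefore within $o(1)$ in total variation of the first mixture in the planted case, and of the second in the null case.

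**Conclusion.** Suppose that a polynomial-time estimator satisfied

$$
\limsup_n\ \sup P\big(|\widehat\alpha_1-\alpha_{01}|>\omega^{-r-r'}/10\big)<1/2,
$$

with the supremum taken over the two families and typical $\boldsymbol\delta$. Apply it to the output, and declare "null" if $\widehat\alpha_1>\omega^{-r-r'}/8$. The advantage of this test stays bounded away from zero as $k\to\infty$, which contradicts (L). Since $\omega^{-r-r'}=n^{-\iota(r+r')}h^{r+r'}$, taking $\iota<\zeta/(r+r')$ completes the proof. ∎
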